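\documentclass{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\der}{\mathfrak{d}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\gr}{gr}

\title{Separating intrinsic diffusion from unknown measurement noise\\ with two population snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
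Single-cell data mix the randomness of the cells with the randomness of the assay. Existing guarantees for learning diffusion from population snapshots assume exact states, and standard results on deconvolution with unknown noise assume independent errors in different coordinates. RNA velocity satisfies neither assumption. We allow states and velocities to carry additive errors with a completely unknown joint law. For every drift that is nonlinear in an explicit sense, and for almost every initial density, we prove that two snapshots determine the noise law, both drift fields and both population densities up to a common translation. The snapshots may be any distance apart, and the drift and diffusion may depend on state and time. One snapshot does not suffice, and no number suffices if the drift is affine along some direction. The result yields an estimator of the mean diffusion matrix that remains consistent under unknown measurement noise.
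\end{abstract}

\section{Introduction}

Two cells prepared in the same way give different sequencing results. Part of the difference is biological and affects what the cells will become. The rest is added by the measurement. Predictions of cell fate depend on how the variability is divided between the two, but a destructive assay never shows the same cell twice.

Forrow~\cite{Forrow2024} showed that combining velocities with a population time series makes this division when only the velocities are noisy. In an experiment the states are noisy too. RNA velocity~\cite{LaManno2018} is computed from the same counts that define the state, so the two errors are also dependent. Their covariance enters the diffusion estimate as a bias that does not shrink with more cells or finer time resolution.

This paper shows that the same data determine the whole joint law of the errors. No parametric form, symmetry, tail bound or independence between coordinates is required of that law, and no replicates or controls are used. What identifies it is that the noise-free measurements lie on a curved surface, the graph of the drift, and that the population changes over time while the assay does not.

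\subsection{Background}

A cell's state $X(t)\in\R^d$, for $t\ge t_0$, follows the stochastic differential equation (SDE)
\begin{equation}
\dd X(t)=v(X(t),t)\dd t+\sigma(X(t),t)\dd B(t),\qquad \D=\tfrac12\sigma\sigma^\top .
\label{e:SDE}
\end{equation}
Throughout, $v$ and $\sigma$ are smooth, $\D$ is positive definite, and solutions do not explode. The density $p(x,t)$ of the population solves
\begin{equation}
\partial_t p=-\nabla\cdot(vp)+\sum_{j,k}\partial_j\partial_k(\D_{jk}p).
\label{e:FP}
\end{equation}
Measuring a cell at time $t$ returns a state and a velocity,
\begin{equation}
Y=X(t)+\epsilon,\qquad V=v(X(t),t)+\eta .
\label{e:model}
\end{equation}
The pair $(\epsilon,\eta)$ is independent of $X(t)$. Its law $\nu$ is an unknown probability measure on $\R^{2d}$ that does not depend on $t$. For constant $\D$, the Euler increments of~\cite[\S2.2]{Forrow2024}, divided by their time step, are the special case $\epsilon=0$, with the Brownian increment absorbed into $\eta$.

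Identifiability from snapshots has mostly been studied with $\epsilon=0$. Weinreb et al.~\cite{Weinreb2018} described the obstacles at stationarity, and Lavenant et al.~\cite{Lavenant2024} recovered gradient drifts given the diffusion. Guan et al.\ identified drift and diffusion together for linear SDEs~\cite{Guan2024} and for gradient flows~\cite{Guan2025}. Yu and Li~\cite{Yu2026} did so for general autonomous SDEs with generic initial densities. These results all start from the true marginals of $X(t)$.

Equation~\eqref{e:model} is also a regression with errors in both variables, and the closest results come from that literature. Schennach and Hu~\cite{Schennach2013} identify a scalar regression from one sample, outside a parametric family of exceptions. Gassiat, Le Corff and Leh\'ericy~\cite{Gassiat2022} identify multivariate signals with tails lighter than Gaussian, and Capitao-Miniconi et al.~\cite{Capitao2023} use their theorem to recover low-dimensional supports. All three need the two blocks of errors to be independent. That assumption sets $\cov(\epsilon,\eta)$, the quantity we need to learn, to zero. Chen and Hu~\cite{Chen2006} use two samples, but require the two measurements to be independent given the true state. Schennach~\cite{Schennach2007} requires an instrument that shifts the regressor additively.

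Our starting point is the cross relation that Xu et al.~\cite{Xu1995} used to identify two finite filters driven by a common input. Here the two filters are replaced by measures on unknown smooth surfaces. Our contribution is a uniqueness theorem in that nonparametric setting.

\subsection{Paper outline}

Section~\ref{s:theory} computes the bias caused by noisy states (\S\ref{s:bias}) and describes two situations in which the noise cannot be learned (\S\ref{s:one}, \S\ref{s:affine}). It then gives the identifiability theorem (\S\ref{s:main}) and the estimator (\S\ref{s:estimator}). Section~\ref{s:examples} contains examples and Section~\ref{s:conclusion} discusses limitations. The main proofs are in the supplement.

We write $\Phi_\mu$ for the characteristic function of a law $\mu$, $\delta_\tau$ for the point mass at $\tau$, and $\nabla v$ for the Jacobian matrix in $x$. For a square matrix, $\sym C=(C+C^\top)/2$.

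\section{Theory}
\label{s:theory}

\subsection{Relevance of measurement noise for diffusion estimation}
\label{s:bias}

Say that the \emph{moment condition} holds at $t$ if, for $s$ near $t$, $X(s)$ and $v(X(s),s)$ have bounded fourth moments and $\D(X(s),s)$ has bounded second moments. It\^o's formula then gives
\begin{equation}
\frac{\mathrm d}{\mathrm dt}\cov X(t)=2\sym\cov\big(X(t),v(X(t),t)\big)+2\,\E\,\D(X(t),t).
\label{e:covariance}
\end{equation}
The right side is continuous in time, by continuity of paths and uniform integrability. The estimator of~\cite{Forrow2024} is a discretization of Eq.~\eqref{e:covariance}. Applied to noisy data, it targets
\begin{equation}
\frac12\frac{\mathrm d}{\mathrm dt}\cov Y-\sym\cov(Y,V)=\E\,\D(X(t),t)-\sym C,\qquad C=\cov(\epsilon,\eta).
\label{e:bias}
\end{equation}
Regressing the velocities on the states first does not help, since $\E[V\mid Y]$ and $V$ have the same covariance with $Y$.

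For one gene, RNA velocity has the form $\beta u-\gamma s$, where $s$ and $u$ are the spliced and unspliced abundances. If $s$ is the state and the two abundances have independent errors, then $-C=\gamma\operatorname{var}(\epsilon)$. Even deterministic cells would appear to diffuse at this rate.

\subsection{Nonidentifiability from one snapshot}
\label{s:one}

If $\mu$ is the law of $(X(t),v(X(t),t))$, a snapshot has law $\mu*\nu$. Given any other candidate $\tilde\mu$, the choices $\nu=\tilde\mu$ and $\tilde\nu=\mu$ produce the same data. With unrestricted noise, one snapshot therefore carries no identifiability guarantee for any drift. The same is true of any number of snapshots of a stationary system.

\subsection{Nonidentifiability along affine directions}
\label{s:affine}

Call $h\neq0$ an \emph{affine direction} if there is a vector $b$ with $v(x+sh,t)=v(x,t)+sb$ for all $x,s,t$. In such a direction, measurement noise can be exchanged exactly for diffusion.

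\begin{proposition}
\label{p:affine}
Suppose $h$ is an affine direction and $\D$ is constant. Let $G$ be the law of $s(h,b)$ with $s\sim\mathcal N(0,\gamma)$, and suppose $\nu=G*\tilde\nu$. Then $\tilde p=p*\mathcal N(0,\gamma hh^\top)$ solves Eq.~\eqref{e:FP} with drift $v$ and diffusion matrix $\D-\gamma\sym(bh^\top)$. Observed with noise $\tilde\nu$, it gives the same data as the original model at every time.
\end{proposition}

\begin{proof}
Gaussian integration by parts gives $(vp)*\mathcal N(0,\gamma hh^\top)=v\tilde p+\gamma b\,(h\cdot\nabla\tilde p)$. Convolving Eq.~\eqref{e:FP} now proves the first claim. The second follows from $(x+sh,v(x+sh,t))=(x,v(x,t))+s(h,b)$.
\end{proof}

Every nondegenerate Gaussian $\nu$ has such a factorization for small $\gamma$, and the new diffusion matrix is then positive definite. Some nonlinearity of the drift is therefore necessary.

\subsection{Identifiability from two snapshots}
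\label{s:main}

Call a smooth map $v:\R^d\to\R^d$ \emph{tame} if, outside some ball, it is definable in the real exponential field~\cite{Wilkie1996}. This covers any formula built from arithmetic, roots, exponentials and logarithms, such as polynomials, Hill functions and sigmoidal networks. Inside the ball, which can be arbitrarily large and need not be known, $v$ is any smooth function.

A \emph{graph law} is the law of $Z=(X,v(X))$, where $v$ is tame, $X$ has a smooth positive density on $\R^d$, and $\E e^{c|Z|}<\infty$ for some $c>0$.

Fix any $t_1>t_0$. For $i=0,1$, write $v_i=v(\cdot,t_i)$ and $p_i=p(\cdot,t_i)$, and let $\mu_i$ be the law of $(X(t_i),v_i(X(t_i)))$.

\begin{assumption}
\label{a:regular}
$\mu_0$ and $\mu_1$ are graph laws.
\end{assumption}

\begin{assumption}
\label{a:nonlinear}
The following sets have empty interior:
\begin{enumerate}
\item[(a)] $\{x:\det(\nabla v_0(x)-B)=0\}$, for every $d\times d$ matrix $B$;
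\item[(b)] $\{x:\nabla v_i(x+h)=\nabla v_i(x)\}$, for $i=0,1$ and every $h\ne0$.
\end{enumerate}
\end{assumption}

Part (a) is our nonlinearity condition. Part (b) says that no piece of either graph is a translate of another piece of the same graph.

To give meaning to ``almost every initial density'', take any smooth density $\bar p$ and perturb it:
\begin{equation}
p_0\propto\bar p+\sum_{j\ge1}U_j\varphi_j,\qquad U_j\text{ iid uniform on }[0,1].
\label{e:random}
\end{equation}
The $\varphi_j$ are nonnegative Schwartz functions whose span is dense in the Schwartz space and whose sum converges absolutely there. Unit-variance Gaussians at the rational points, with rapidly decreasing weights, are one choice. The perturbation can be as small as desired. This notion of genericity is in the spirit of prevalence~\cite{Hunt1992}.

\begin{theorem}
\label{t:main}
Fix an SDE~\eqref{e:SDE} satisfying Assumption~\ref{a:nonlinear}. For almost every initial density~\eqref{e:random}, the following holds whenever Assumption~\ref{a:regular} does.

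Let $\tilde\mu_0,\tilde\mu_1$ be any graph laws and let $\nu,\tilde\nu$ be any probability measures on $\R^{2d}$. If
\[
\mu_0*\nu=\tilde\mu_0*\tilde\nu\qquad\text{and}\qquad\mu_1*\nu=\tilde\mu_1*\tilde\nu,
\]
then there is $\tau\in\R^{2d}$ such that
\[
\tilde\mu_0=\mu_0*\delta_\tau,\qquad\tilde\mu_1=\mu_1*\delta_\tau,\qquad\nu=\tilde\nu*\delta_\tau .
\]
\end{theorem}

A single null set serves for all noise laws and all competing models. The competitor need not satisfy Assumption~\ref{a:nonlinear}, be generic, or come from an SDE. If both noise laws have mean zero, then $\tau=0$.

The first step of the proof removes the noise. Equality of the data gives $\Phi_\nu(\Phi_{\mu_0}\Phi_{\tilde\mu_1}-\Phi_{\mu_1}\Phi_{\tilde\mu_0})=0$. The first factor is nonzero near the origin and the second is real analytic, so
\begin{equation}
\mu_0*\tilde\mu_1=\mu_1*\tilde\mu_0 .
\label{e:cross}
\end{equation}
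Each side is a convolution of two measures on $d$-dimensional surfaces in $\R^{2d}$. Its density at a typical point is a finite sum over the ways of writing that point as a sum. The difficulty is to exclude accidental cancellations among these terms, for a competitor that may depend on $p_0$ in any way.

We show that the Taylor coefficients of a random $p_0$ are algebraically independent, apart from finitely many. A derivation of the field $\R$ can therefore differentiate Eq.~\eqref{e:cross} with respect to these coefficients, without any knowledge of how the competitor was chosen. The result is a linear functional equation, and its solvability forces the surfaces to be translates. Section~\ref{s:supplement} gives the details.

Once the noise is known, the rest of a time series can be treated as noise-free for the purpose of identifiability.

\begin{corollary}
\label{c:series}
In the setting of Theorem~\ref{t:main}, restrict to models with mean-zero noise and a graph law at each observed time, with $t_0$ and $t_1$ among those times.
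\begin{enumerate}
\item[(a)] The data determine $p(\cdot,t)$ and $v(\cdot,t)$ at every observed time.
\item[(b)] On an interval of observed times, they determine $\E\,\D(X(t),t)$ among models satisfying the moment condition.
\item[(c)] On such an interval, they determine the function $\kappa(x,t)$ among models with $\D=\kappa I$ and $\E\,\kappa(X(t),t)<\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), divide by $\Phi_\nu$ near the origin and continue analytically. Part (b) follows from Eq.~\eqref{e:covariance}. For (c), Eq.~\eqref{e:FP} shows that two candidates make $(\kappa-\tilde\kappa)p$ harmonic on $\R^d$. An integrable harmonic function is zero.
\end{proof}

For $d\ge2$, Assumption~\ref{a:nonlinear}(a) asks for more than the absence of affine directions. With analytic drifts, the gap closes if some fraction of the cells, however small, starts in one common state.

\begin{proposition}
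\label{p:atom}
Let $\mu_1,\tilde\mu_1$ be graph laws with real analytic drifts, where $v_1$ has no affine direction. Let $\mu_0,\tilde\mu_0$ be any laws with an exponential moment, where $\mu_0$ has an atom. Then equality of the data implies the conclusion of Theorem~\ref{t:main}.
\end{proposition}

For tame analytic autonomous drifts and constant $\D$, Propositions~\ref{p:affine} and~\ref{p:atom} give a dichotomy. Some initial law identifies every noise law if and only if the drift has no affine direction.

\subsection{A consistent estimator}
\label{s:estimator}

Suppose $n$ independent cells are measured at each time. Let $\hat\phi_i$ be the empirical characteristic function of $(Y,V)$ at $t_i$. Following the approach of~\cite{Gassiat2022}, we turn the identifying equation into a contrast. For a pair of graph laws $\rho=(\rho_0,\rho_1)$, set
\begin{equation}
R_n(\rho)=\int_{|\zeta|\le1}\big|\hat\phi_0\Phi_{\rho_1}-\hat\phi_1\Phi_{\rho_0}\big|^2\dd\zeta .
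\end{equation}
No candidate for the noise law appears in $R_n$.

Let $\K_1\subset\K_2\subset\cdots$ be weakly compact sets of pairs of graph laws, each with bounded fourth moments and each with a fixed dense sequence. These sets can be infinite-dimensional. For example, one may impose local bounds on derivatives of every order, positive upper and lower envelopes on the densities with the upper one decaying fast enough, and polynomial drifts of bounded degree outside a fixed ball.

Find the smallest $j$ for which the dense sequence in $\K_j$ has a member with $R_n<n^{-1/2}$. Let $\hat\rho$ be the first such member, or any fixed pair if there is no such $j$. Write $c(\rho_0)$ for the covariance between state and velocity under $\rho_0$, and define
\begin{align}
\widehat C&=\widehat{\cov}\big(Y(t_0),V(t_0)\big)-c(\hat\rho_0),\\
\widehat\D&=\frac{\widehat{\cov}\,Y(t+\delta t)-\widehat{\cov}\,Y(t)}{2\,\delta t}-\sym\Big(\widehat{\cov}\big(Y(t),V(t)\big)-\widehat C\Big).
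\end{align}

\begin{theorem}
\label{t:estimator}
Suppose Assumptions~\ref{a:regular} and~\ref{a:nonlinear} hold, $p_0$ lies outside the null set of Theorem~\ref{t:main}, $(\mu_0,\mu_1)\in\bigcup_j\K_j$, and $\nu$ has finite fourth moments. Then $\widehat C\to C$ in probability as $n\to\infty$, with $t_0$ and $t_1$ fixed. If the moment condition holds at $t$, then
\[
\widehat\D\to\E\,\D(X(t),t)\quad\text{in probability as }\delta t\to0\text{ and }\delta t\sqrt n\to\infty .
\]
\end{theorem}

This is the same limit as in~\cite{Forrow2024}, but it requires neither exact states nor a prior estimate of $v$. Taking $t=t_1$ uses three snapshots in total.

\section{Examples}
\label{s:examples}

\subsection{Drifts covered by the theorem}
\label{s:drifts}

Suppose $v$ is autonomous, tame and real analytic. Then Assumption~\ref{a:nonlinear}(b) holds unless $v$ has an affine direction. Indeed, if $\nabla v(x+h)=\nabla v(x)$ on an open set, this holds everywhere. The function $s\mapsto\nabla v(x+sh)-\nabla v(x)$ then vanishes at every integer and is definable for large $s$. A definable subset of $\R$ is a finite union of points and intervals~\cite{Wilkie1996}, so this analytic function vanishes identically. Hence $\nabla v(x)h$ is constant.

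An affine direction also violates (a), as one sees by choosing $B$ with $Bh=b$. For these drifts, Assumption~\ref{a:nonlinear} therefore says only that $\det(\nabla v-B)$ is not the zero function for any $B$.

In one dimension, this means exactly that $v$ is not affine. In two dimensions, the two-channel drift $v=(1+x_2^2/2,\;x_1x_2-x_2^3)$ of~\cite{Forrow2024} gives
\[
\det(\nabla v-B)=-B_{11}(x_1-3x_2^2-B_{22})-(x_2-B_{12})(x_2-B_{21}).
\]
This polynomial has an $x_1$ term if $B_{11}\neq0$ and an $x_2^2$ term otherwise, so the assumption holds.

In any dimension, consider a feedback loop $v_j=f_j(x_{j-1})-\gamma_jx_j$, with indices modulo $d$ and each $f_j$ tame, analytic and not affine. Toggle switches and repressilators have this form; take the $f_j$ to be given by formulas on all of $\R$, so that $v$ is tame. The determinant is a polynomial in the independently varying numbers $f_j'(x_{j-1})$, with top-degree term $\pm\prod_jf_j'(x_{j-1})$. Again the assumption holds.

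\subsection{The whole SDE from two noisy snapshots}

Consider models with $v(x)=f(x)-\Gamma x$, where $f$ is bounded and $\Gamma=\operatorname{diag}(\gamma_j)$ with $\gamma_j>0$. Let $\D$ be constant, $p_0$ have all exponential moments, and the noise have mean zero. Whenever Theorem~\ref{t:main} applies, it determines $v$, $p_0$ and $p_1$.

It then determines $\D$ as well, for any gap $T=t_1-t_0$. The state $X(t_1)$ is the sum of $e^{-\Gamma T}X(t_0)$, a bounded term, and a centered Gaussian vector independent of $X(t_0)$. The Gaussian vector has covariance
\[
\Sigma_{jk}=2\D_{jk}\,\frac{1-e^{-(\gamma_j+\gamma_k)T}}{\gamma_j+\gamma_k}.
\]
Consequently
\[
\log\E e^{\theta\cdot X(t_1)}-\log\E e^{\theta\cdot e^{-\Gamma T}X(t_0)}=\tfrac12\theta^\top\Sigma\theta+O(|\theta|).
\]
Letting $|\theta|\to\infty$ determines $\Sigma$, and hence $\D$.

\subsection{Count data}

The proof of Theorem~\ref{t:main} does not use that the second measured quantity is the drift. Any readout $w:\R^d\to\R^d$ satisfying the same assumptions will do.

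For example, let $X$ be log spliced abundance and suppose log unspliced abundance is $w(X)$. Random capture efficiencies act additively on this scale. Suppose the recorded counts are conditionally independent Poisson variables with means $e^{X_j+\epsilon_j}$ and $e^{w_j(X)+\eta_j}$. Their generating function gives the Laplace transform of the vector of means on an open set, and so determines its law. Two snapshots of counts thus identify the joint law of all $2d$ capture efficiencies, up to one scale factor for each.

\subsection{An exceptional pair of densities}

Equation~\eqref{e:cross} can have nontrivial solutions even when the drift is nonlinear and $p_0\ne p_1$. For $d=1$ and $\lambda\in\{1,2\}$, take
\[
v(x)=\lambda\sqrt{1+x^2},\qquad p_0\propto e^{-v},\qquad p_1=p_0\,(1+v'/4).
\]
The derivative of $e^{i\xi x+(i\omega-1)v(x)}$ integrates to zero, which gives
\[
\Phi_{\mu_1}(\xi,\omega)=\Phi_{\mu_0}(\xi,\omega)\Big(1+\frac{i\xi}{4(1-i\omega)}\Big).
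\]
The last factor does not involve $\lambda$. The two pairs therefore satisfy Eq.~\eqref{e:cross}, although their graphs are not translates. Uniqueness in Eq.~\eqref{e:cross} needs a condition on the densities beyond nonstationarity.

\section{Conclusion}
\label{s:conclusion}

Velocities and a population time series contain enough information to calibrate the assay that produced them. Under the hypotheses of Theorem~\ref{t:main}, anything identifiable from exact states and velocities remains identifiable under centered additive noise of unknown law.

Four limitations remain. First, the additive noise must be independent of the state and shared between snapshots. Second, for $d\ge2$ and smooth initial densities, we have not settled the case of drifts that fail Assumption~\ref{a:nonlinear}(a) without having an affine direction. Third, Theorem~\ref{t:estimator} comes with no rate and no efficient algorithm.

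Fourth, removing the noise cannot reveal what exact data would hide. For $d\ge2$ and a small smooth compactly supported $\chi(x,t)$, set $H_{11}=\partial_2^2\chi$, $H_{22}=\partial_1^2\chi$ and $H_{12}=H_{21}=-\partial_1\partial_2\chi$, with other entries zero. Then $p$ still solves Eq.~\eqref{e:FP} when $\D$ is replaced by $\D+H/p$. Recovering an unrestricted matrix field $\D(x,t)$ requires more than the drift and the marginals.

\begin{thebibliography}{99}

\bibitem{Ax1971} J.~Ax. On Schanuel's conjectures. \emph{Annals of Mathematics}, 93:252--268, 1971.

\bibitem{Capitao2023} J.~Capitao-Miniconi, \'E.~Gassiat, and L.~Leh\'ericy. Support and distribution inference from noisy data. arXiv:2304.09452, 2023.

\bibitem{Chen2006} X.~Chen and Y.~Hu. Identification and inference of nonlinear models using two samples with arbitrary measurement errors. Cowles Foundation Discussion Paper 1590, 2006.

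\bibitem{Forrow2024} A.~Forrow. Consistent diffusion matrix estimation from population time series. arXiv:2408.14408, 2024.

\bibitem{Gassiat2022} \'E.~Gassiat, S.~Le~Corff, and L.~Leh\'ericy. Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Annals of Statistics}, 50(1):303--323, 2022.

\bibitem{Guan2025} V.~Guan, J.~Janssen, N.~Lanzetti, A.~Terpin, G.~Schiebinger, and E.~Robeva. Gradient-flow SDEs have unique transient population dynamics. \emph{AISTATS}, 2026. arXiv:2505.21770.

\bibitem{Guan2024} V.~Guan, J.~Janssen, H.~Rahmani, A.~Warren, S.~Zhang, E.~Robeva, and G.~Schiebinger. Identifying drift, diffusion, and causal structure from temporal snapshots. \emph{Journal of Machine Learning Research}, 27, 2026. arXiv:2410.22729.

\bibitem{Hormander1967} L.~H\"ormander. Hypoelliptic second order differential equations. \emph{Acta Mathematica}, 119:147--171, 1967.

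\bibitem{Hotta2008} R.~Hotta, K.~Takeuchi, and T.~Tanisaki. \emph{D-Modules, Perverse Sheaves, and Representation Theory}. Birkh\"auser, 2008.

\bibitem{Hunt1992} B.~Hunt, T.~Sauer, and J.~Yorke. Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces. \emph{Bulletin of the AMS}, 27:217--238, 1992.

\bibitem{LaManno2018} G.~La~Manno et al. RNA velocity of single cells. \emph{Nature}, 560:494--498, 2018.

\bibitem{Lang2002} S.~Lang. \emph{Algebra}. Springer, revised third edition, 2002.

\bibitem{Lavenant2024} H.~Lavenant, S.~Zhang, Y.-H.~Kim, and G.~Schiebinger. Toward a mathematical theory of trajectory inference. \emph{Annals of Applied Probability}, 34(1):428--500, 2024.

\bibitem{Schennach2007} S.~M.~Schennach. Instrumental variable estimation of nonlinear errors-in-variables models. \emph{Econometrica}, 75(1):201--239, 2007.

\bibitem{Schennach2013} S.~M.~Schennach and Y.~Hu. Nonparametric identification and semiparametric estimation of classical measurement error models without side information. \emph{Journal of the American Statistical Association}, 108:177--186, 2013.

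\bibitem{Dries1998} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{Weinreb2018} C.~Weinreb, S.~Wolock, B.~K.~Tusi, M.~Socolovsky, and A.~M.~Klein. Fundamental limits on dynamic inference from single-cell snapshots. \emph{PNAS}, 115(10):E2467--E2476, 2018.

\bibitem{Wilkie1996} A.~J.~Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{Journal of the AMS}, 9:1051--1094, 1996.

\bibitem{Xu1995} G.~Xu, H.~Liu, L.~Tong, and T.~Kailath. A least-squares approach to blind channel identification. \emph{IEEE Transactions on Signal Processing}, 43:2982--2993, 1995.

\bibitem{Yu2026} P.~Yu and Q.~Li. On the identifiability of autonomous stochastic differential equations from time marginals. arXiv:2612.19814, 2026.

\end{thebibliography}

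\section{Supplement}
\label{s:supplement}

\subsection{Proof of Theorem~\ref{t:main}}

We prove a deterministic statement, Theorem~\ref{t:static}, in which an algebraic condition replaces randomness. Section~\ref{s:notation} gives the condition and the notation. Section~\ref{s:statement} proves the theorem from lemmas established in Sections~\ref{s:geometry}--\ref{s:separation}. Section~\ref{s:generic} shows that the condition holds almost surely.

\subsubsection{Assumptions and notation}
\label{s:notation}

For a finite set $A\subset\R^d$, let $K_A$ be the subfield of $\R$ generated by the partial derivatives, of all orders $\ge0$, of $v_0$, $v_1$ and $p_1$ at the points of $A$.

\begin{assumption}
\label{a:free}
For every finite $A$, the family $(\partial^\gamma p_0(a))_{a\in A,\,\gamma\in\mathbb N^d}$ is algebraically independent over $K_A$ after finitely many members are deleted.
\end{assumption}

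The \emph{series of $f$ at $a$} is the formal Taylor series of $f(a+\cdot)$. No convergence is assumed.

Let $\tilde\mu_0,\tilde\mu_1$ be graph laws satisfying Eq.~\eqref{e:cross}, with drifts $\tilde v_i$ and densities $\tilde p_i$. For $i=0,1$, define
\[
S_i(x,y)=\big(x+y,\;v_i(x)+\tilde v_{1-i}(y)\big).
\]
Then $\mu_i*\tilde\mu_{1-i}$ is the image under $S_i$ of the density $p_i(x)\tilde p_{1-i}(y)$.

An open ball $O\subset\R^{2d}$ is \emph{evenly covered} if, for each $i$, the set $S_i^{-1}(O)$ is a finite disjoint union of open sets that $S_i$ maps diffeomorphically onto $O$. The inverse maps $s\mapsto(x_k(s),y_k(s))$ are the \emph{sheets}. Sheet $k$ has \emph{type} $i_k$ if it inverts $S_{i_k}$. On $O$, Eq.~\eqref{e:cross} reads
\begin{equation}
\sum_k(-1)^{i_k}T_k=0,\qquad T_k=\frac{p_{i_k}(x_k)\,\tilde p_{1-i_k}(y_k)}{J_k},\qquad J_k=\big|\det\big(\nabla\tilde v_{1-i_k}(y_k)-\nabla v_{i_k}(x_k)\big)\big|.
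\label{e:sheets}
\end{equation}

Suppose $S_0$ maps a product of open balls $\X\times\Y$ into an evenly covered ball. Substituting $s=S_0(x,y)$ makes every sheet a function of $(x,y)\in\X\times\Y$. One sheet of type $0$ is then the identity, and we number it $k=0$. The product is a \emph{regular box} if each matrix $\partial y_k/\partial y$ is either identically zero or nowhere zero on it. Sheets of the first kind are \emph{linked}. Sheet $0$ is not linked.

\subsubsection{Theorem statement}
\label{s:statement}

\begin{theorem}
\label{t:static}
Suppose Assumptions~\ref{a:regular}--\ref{a:free} hold. If graph laws $\tilde\mu_0,\tilde\mu_1$ satisfy Eq.~\eqref{e:cross}, then $\tilde\mu_i=\mu_i*\delta_\tau$ for $i=0,1$ and a common $\tau$.
\end{theorem}

Theorem~\ref{t:main} follows from this result and Lemma~\ref{l:generic}. The claim about $\nu$ follows by cancelling $\Phi_{\mu_0}$, which is analytic and hence nonzero on a dense set.

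\begin{proof}
By Lemma~\ref{l:boxes}, every nonempty open subset of $\R^{2d}$ contains a regular box. By Lemma~\ref{l:linked}, a regular box $\X\times\Y$ has at most one linked sheet of each type. Let $I\subset\{0,1\}$ be the set of types that occur. For $i\in I$, that lemma says the sheet is $(y-a_i,\,x+a_i)$, and
\begin{equation}
\tilde v_1(y)=v_i(y-a_i)+b_i\ \text{ on }\Y,\qquad\tilde v_{1-i}(x+a_i)=v_0(x)+b_i\ \text{ on }\X,
\label{e:linked}
\end{equation}
for constant vectors $a_i,b_i$. We will also use the following consequence of Lemma~\ref{l:derivation}:
\begin{equation}
\text{no series of $p_0$ is a linear combination of series of $p_1$ at finitely many points.}
\label{e:independent}
\end{equation}

\emph{Step 1: the local form of $\tilde p_1$.} Take a regular box. By Lemma~\ref{l:local}(a), at each point of $\Y$ the series of $\tilde p_1$ is a linear combination of the series of $p_i(\cdot-a_i)$, $i\in I$. Since $\tilde p_1>0$, the set $I$ is not empty. We claim that after shrinking $\Y$,
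\begin{equation}
\tilde p_1=\sum_{i\in I}c_i\,p_i(\cdot-a_i)\quad\text{on }\Y
\label{e:local}
\end{equation}
with constant $c_i$.

If $I=\{i\}$, the ratio $\tilde p_1/p_i(\cdot-a_i)$ has zero gradient, which proves the claim. If $I=\{0,1\}$, put $f=\tilde p_1/p_1(\cdot-a_1)$ and $q=p_0(\cdot-a_0)/p_1(\cdot-a_1)$. By~\eqref{e:independent}, $q$ is not constant, so we may shrink $\Y$ until some $\partial_jq$ has no zeros. At every point, the series of $f$ is an affine function of the series of $q$. Hence $c_0=\partial_jf/\partial_jq$ has zero gradient, and then so does $c_1=f-c_0q$.

\emph{Step 2: $p_0$ does not appear in Eq.~\eqref{e:local}.} Suppose $0\in I$. Choose a new regular box inside $(\Y-a_0)\times\Y$. On it, the first identity in Eq.~\eqref{e:linked} gives
\[
S_0(y-a_0,\,x+a_0)=S_0(x,y).
\]
So the new box has a linked sheet of type $0$ with the same shift $a_0$. Equation~\eqref{e:local} supplies the hypothesis of Lemma~\ref{l:local}(b) with $\alpha=c_0$. That lemma and Eq.~\eqref{e:local} express a series of $2c_0\,p_0$ as a linear combination of series of $p_1$. By~\eqref{e:independent}, $c_0=0$.

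Positivity now forces $1\in I$. We have shown that every nonempty open subset of $\R^d$ contains a ball $\Y$ on which
\begin{equation}
\tilde v_1=v_1(\cdot-a)+b,\qquad\tilde p_1=c\,p_1(\cdot-a),\qquad c>0.
\label{e:piece}
\end{equation}
So far $a$, $b$ and $c$ may depend on $\Y$.

\emph{Step 3: the constants are global.} Fix such a ball $\Y$. For any ball $\X$, choose a regular box $\X'\times\Y'\subset\X\times\Y$. This box has a linked sheet of type $1$. Otherwise Lemma~\ref{l:local}(a) and Eq.~\eqref{e:piece} would make a nonzero series of $p_1$ a multiple of a series of $p_0$, contrary to~\eqref{e:independent}.

By Assumption~\ref{a:nonlinear}(b) for $v_1$, the constants of this sheet are the $a$ and $b$ of Eq.~\eqref{e:piece}. The second identity in Eq.~\eqref{e:linked} gives $\tilde v_0(x+a)=v_0(x)+b$ on $\X'$. Since $\X$ was arbitrary, this identity holds on a dense set, and so on $\R^d$. By Assumption~\ref{a:nonlinear}(b) for $v_0$, at most one pair $(a,b)$ has that property. Thus $\tau=(a,b)$ does not depend on $\Y$.

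The balls $\Y$ have dense union. By continuity, $\tilde v_1=v_1(\cdot-a)+b$ everywhere, and the smooth function $\tilde p_1/p_1(\cdot-a)$ has zero gradient everywhere. Both densities have mass one, so $\tilde\mu_1=\mu_1*\delta_\tau$. Substituting in Eq.~\eqref{e:cross} and cancelling $\Phi_{\mu_1}$ gives $\tilde\mu_0=\mu_0*\delta_\tau$.
\end{proof}

\subsubsection{Geometry of the sheets}
\label{s:geometry}

We use two facts about definable sets. The real exponential field is o-minimal~\cite{Wilkie1996}. In an o-minimal structure, every nonempty definable set $G$ satisfies $\dim(\overline G\setminus G)<\dim G$~\cite[Ch.~4, Thm.~1.8]{Dries1998}.

\begin{lemma}[Regular boxes]
\label{l:boxes}
Every nonempty open subset of $\R^{2d}$ contains a regular box.
\end{lemma}

\begin{proof}
Let $N_i$ be the set of finite limits of $S_i(z_n)$ along sequences with $|z_n|\to\infty$. It is closed, by a diagonal argument. Along such a sequence $z_n=(x_n,y_n)$, the sum $x_n+y_n$ is bounded, so both $|x_n|$ and $|y_n|$ tend to infinity. For large $R$, tameness makes
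\[
G=\big\{\big(z/|z|^2,\,S_i(z)\big):z=(x,y),\ |x|>R,\ |y|>R\big\}
\]
a definable set of dimension $2d$. The definable set $\{0\}\times N_i$ lies in $\overline G\setminus G$. Hence $N_i$ has dimension less than $2d$ and is Lebesgue null.

A limit of critical values of $S_i$ is a critical value or a point of $N_i$. By Sard's theorem, the union $N$ of $N_0$, $N_1$ and the critical values of both maps is therefore closed and null. If $s\notin N$, a small closed ball around $s$ has compact preimages, and the fibers over $s$ are finite. The inverse function theorem and compactness give an evenly covered ball around $s$.

By Assumption~\ref{a:nonlinear}(a) with $B=\nabla\tilde v_1(y)$, the map $S_0$ is a local diffeomorphism on a dense open set. Any nonempty open set thus contains a point whose image avoids $N$, and so contains a box mapped into an evenly covered ball. Treat the finitely many sheets in turn. Whenever $\partial y_k/\partial y$ is not identically zero on the current box, pass to a smaller box on which it is nowhere zero.
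\end{proof}

\begin{lemma}[Linked sheets]
\label{l:linked}
A regular box has at most one linked sheet of each type $i$. It has the form $(x_k,y_k)=(y-a_i,\,x+a_i)$, satisfies Eq.~\eqref{e:linked}, and has $J_k=J_0$.
\end{lemma}

\begin{proof}
Write $y_k=x+a(x)$. The equation $S_i(x_k,y_k)=S_0(x,y)$ gives $x_k=y-a(x)$ and
\begin{equation}
\tilde v_1(y)-v_i(y-a(x))=\tilde v_{1-i}(x+a(x))-v_0(x).
\label{e:split}
\end{equation}
Differentiating in $y$ gives $\nabla v_i(y-a(x))=\nabla\tilde v_1(y)$ on $\Y$, for every $x$. By Assumption~\ref{a:nonlinear}(b), at most one vector $a(x)$ has this property. So $a(x)$ is a constant $a_i$ determined by the type.

The left side of Eq.~\eqref{e:split} now depends only on $y$ and the right side only on $x$. Both equal a constant $b_i$, which is Eq.~\eqref{e:linked}. Differentiating that equation gives $J_k=|\det(\nabla v_0(x)-\nabla\tilde v_1(y))|=J_0$.
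\end{proof}

\subsubsection{Linearization}

A \emph{derivation} of $\R$ is an additive map $\der:\R\to\R$ with $\der(ab)=a\,\der b+b\,\der a$. It need not be continuous. If a family of real numbers is algebraically independent over a subfield $K$, there is a derivation that vanishes on $K$ and takes any prescribed values on the family~\cite[Ch.~VIII, \S5]{Lang2002}. Using derivations to turn algebraic relations into linear ones is a classical device; see for example~\cite{Ax1971}.

We let $\der$ act on formal series one coefficient at a time. It commutes with partial derivatives and obeys the product rule. If $G$ has no constant term, then
\begin{equation}
\der(F\circ G)=(\der F)\circ G+(\nabla F\circ G)\,\der G.
\label{e:chain}
\end{equation}
This follows from the product rule for monomials, and each coefficient of $F\circ G$ involves finitely many monomials of $F$.

\begin{lemma}[Supply of derivations]
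\label{l:derivation}
Suppose Assumption~\ref{a:free} holds. Let $A\subset\R^d$ and $E\subset\R$ be finite, and let $x^*\in A$. There is an integer $r$ with the following property. For every formal series $g$ with no terms of degree below $r$, some derivation sends the series of $p_0$ at $x^*$ to $g$ and vanishes on $K_A$, on $E$, and on all derivatives of $p_0$ at points of $A\setminus\{x^*\}$. In particular, \eqref{e:independent} holds.
\end{lemma}

\begin{proof}
Let a family $F$ be algebraically independent over $K$, and let $c\in\R$. Then there is a finite $F_0\subset F$ such that $F\setminus F_0$ is independent over $K(c,F_0)$. If $c$ is transcendental over $K(F)$, take $F_0$ empty. Otherwise choose $F_0$ so that $c$ is algebraic over $K(F_0)$.

Apply this successively to the elements of $E$ and to the members deleted in Assumption~\ref{a:free}. We find that all but finitely many of the numbers $\partial^\gamma p_0(a)$ are independent over the field generated by $K_A$, $E$ and the exceptions. Take $r$ larger than the order of every exception, and prescribe the derivation on the independent members.

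If~\eqref{e:independent} failed, put its points in $A$ and its coefficients in $E$. Applying a derivation with $g\ne0$ would give $g=0$.
\end{proof}

\begin{lemma}[Local relations]
\label{l:local}
Let $\X\times\Y$ be a regular box with linked types $I$ and shifts $a_i$, and let $y^*\in\Y$.
\begin{enumerate}
\item[(a)] At $y^*$, the series of $\tilde p_1$ is a linear combination of the series of $p_i(\cdot-a_i)$, $i\in I$.
\item[(b)] Suppose $0\in I$ and $\tilde p_1=\alpha\,p_0(\cdot-a_0)+\beta\,p_1(\cdot-a')$ on $\X+a_0$, for constants $\alpha,\beta,a'$. Then at $y^*$, the series of $\tilde p_1+\alpha\,p_0(\cdot-a_0)$ is a multiple of the series of $p_1(\cdot-a_1)$ if $1\in I$, and is zero otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $x^*\in\X$ and let $s^*=S_0(x^*,y^*)$. Let $A$ consist of the points $x_k(s^*)$. For part (b), add $x^*+a_0-a'$ to $A$ and take $E=\{\alpha,\beta\}$. For each $g$ allowed by Lemma~\ref{l:derivation}, expand Eq.~\eqref{e:sheets} in powers of $s-s^*$ and apply the corresponding derivation $\der$.

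Consider one sheet, of type $i$. Center all maps at their base points, so that the series of $x_k$, $y_k$, $v_i$, $\tilde v_{1-i}$ and $S_i$ have no constant terms. We have $\der v_i=0$. Applying Eq.~\eqref{e:chain} to $S_i\circ(x_k,y_k)=\mathrm{id}$ gives
\[
\der(x_k,y_k)=-\big(\nabla S_i\circ(x_k,y_k)\big)^{-1}\big(0,\;(\der\tilde v_{1-i})\circ y_k\big).
\]
The determinant in $J_k$ is nonzero, so its absolute value only contributes a fixed sign. The product rule and Eq.~\eqref{e:chain} now give
\begin{equation}
\der T_k=\frac{(\der p_i)(x_k)\,\tilde p_{1-i}(y_k)+p_i(x_k)\,(\der\tilde p_{1-i})(y_k)}{J_k}+H_k.
\label{e:variation}
\end{equation}
Here $H_k$ is a linear combination of the entries of $(\der\tilde v_{1-i})(y_k)$ and $(\nabla\der\tilde v_{1-i})(y_k)$. Its coefficients are formal series that do not depend on $\der$.

On sheets of type $1$, $\der p_1=0$. A sheet $k\ne0$ of type $0$ has $x_k(s^*)\neq x^*$, because $x_k(s^*)+y_k(s^*)=x^*+y^*$ and sheets of one type are disjoint. So $\der p_0=0$ on such a sheet. The first term of Eq.~\eqref{e:variation} therefore survives only for $k=0$, where $\der p_0=g$.

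On a linked sheet, Eq.~\eqref{e:linked} says that the centered series of $\tilde v_{1-i}$ equals that of $v_0$ at $x^*$. Thus $\der\tilde v_{1-i}=0$ and $H_k=0$. Also $J_k=J_0$.

Having applied $\der$, multiply by $J_0$ and substitute $s=S_0(x,y)$. We obtain an identity of formal series at $(x^*,y^*)$:
\begin{equation}
\tilde p_1(y)\,g(x)+\sum_{i\in I}(-1)^ip_i(y-a_i)\,g_i(x)+\sum_{l=1}^NC_l(x,y)\,f_l\big(\pi_l(x,y)\big)=0.
\label{e:linear}
\end{equation}
Here $g_i$ is $\der$ applied to the series of $\tilde p_{1-i}$ at $x^*+a_i$. The last sum collects the remaining terms from sheets that are not linked, and each $\pi_l$ is the map $y_k$ of such a sheet. It is a submersion, and $\partial\pi_l/\partial y\ne0$ at the base point. The series $g_i$ and $f_l$ depend on $g$, but $C_l$ and $\pi_l$ do not.

Lemma~\ref{l:separation} applied to Eq.~\eqref{e:linear} gives (a). Under the hypothesis of (b), $g_0=\alpha g$. Combining that term with the first one and applying Lemma~\ref{l:separation} again gives (b).
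\end{proof}

\subsubsection{The linear functional equation}
\label{s:separation}

\begin{lemma}[Separation]
\label{l:separation}
Let $B_0,\dots,B_q\in\R[[y]]$ and $C_1,\dots,C_N\in\R[[x,y]]$. Let $\pi_1,\dots,\pi_N:(\R^{2d},0)\to(\R^d,0)$ be formal submersions with $\partial\pi_l/\partial y\,(0)\ne0$. Suppose that for every $g\in\R[[x]]$ with no terms of degree below $r$, there are formal series $g_j$ and $f_l$ such that
\begin{equation}
B_0(y)g(x)+\sum_{j=1}^qB_j(y)g_j(x)+\sum_{l=1}^NC_l\cdot(f_l\circ\pi_l)=0 .
\label{e:separation}
\end{equation}
Then $B_0$ lies in the real span of $B_1,\dots,B_q$.
\end{lemma}

\begin{proof}
Suppose not. We may assume that $B_0,\dots,B_q$ are linearly independent and that every $C_l\neq0$. We will construct a differential equation satisfied by every $g$, which is impossible.

Let $\W$ be the ring of differential operators with coefficients in $\R[[x,y]]$, filtered by order. Its ring of principal symbols $\gr\W=\R[[x,y]][\zeta_x,\zeta_y]$ is a Noetherian domain.

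\emph{Isolating $g$.} By linear independence, the vectors $(\partial^\gamma B_j(0))_{0\le j\le q}$ span $\R^{q+1}$. Some $q+1$ multi-indices therefore give a matrix $(\partial^\gamma B_j)$ that is invertible over $\R[[y]]$. Inverting it yields an operator $R\in\W$, involving only $y$ and $\partial_y$, with $RB_0=1$ and $RB_j=0$ for $j\ge1$. Applying $R$ to Eq.~\eqref{e:separation} gives
\begin{equation}
g=-\sum_lR\big(C_l\cdot(f_l\circ\pi_l)\big).
\label{e:isolated}
\end{equation}
If $N=0$ this is already a contradiction, so assume $N\ge1$.

\emph{Annihilating one term.} The kernel of $\nabla\pi_l(0)$ has dimension $d$ and is not $\{0\}\times\R^d$. It therefore contains a vector with nonzero $x$ component. Completing $\pi_l$ to formal coordinates extends this vector to a formal vector field $E_l$ with $E_l\pi_l=0$. The operator $L_l=C_lE_l-(E_lC_l)$ annihilates $C_l\cdot(f\circ\pi_l)$ for every $f$. Its principal symbol $\sigma_l$ remains nonzero when we set $\zeta_y=0$.

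\emph{Annihilating the sum.} We claim there is $L\in\W$, with principal symbol a power of $\prod_l\sigma_l$, such that $LR\in\W L_l$ for every $l$. This is an instance of the standard fact that the characteristic variety of a submodule lies in that of the module~\cite[\S2.2]{Hotta2008}. Here is a direct proof.

Let $\M=\bigoplus_l\W/\W L_l$, and let $\M_j$ be the image of the tuples of operators of order at most $j$. The graded module $\gr\M$ is finitely generated over $\gr\W$ and is annihilated by $\prod_l\sigma_l$. This product is the symbol of the order-$N$ operator $Q=L_1\cdots L_N$, so
\[
Q\M_j\subset\M_{j+N-1}.
\]
Let $u$ be the class of $(R,\dots,R)$, and choose $e$ with $u\in\M_e$. Filter $\W u$ by its intersections with the $\M_j$. The resulting graded module is a submodule of $\gr\M$, so it is generated by the classes of finitely many elements $G_ku$. Let $c$ be the largest order of the $G_k$. Subtracting leading terms and inducting on $j$ shows that every element of $\W u\cap\M_j$ equals $Q'u$ for some $Q'$ of order at most $j+c$.

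Take $m>e+c$. Since $Q^mu\in\M_{e+m(N-1)}$, we get $Q^mu=Q'u$ with $Q'$ of order less than $mN$. The operator $L=Q^m-Q'$ has $Lu=0$ and the required symbol, which proves the claim.

\emph{The contradiction.} By Eq.~\eqref{e:isolated}, $Lg=0$ for every allowed $g$. Write $L$ with its coefficients on the left, and let $L_x$ be the sum of the terms containing no $\partial_y$. Then $L_x\ne0$, because the symbol of $L$ is nonzero at $\zeta_y=0$. The operator $f\mapsto L_x(x_1^rf)$ is therefore a nonzero operator $\sum_\gamma c_\gamma(x,y)\partial_x^\gamma$ that annihilates every polynomial in $x$. Choose $\gamma$ of least order with $c_\gamma\ne0$. Applying the operator to $x^\gamma$ gives $\gamma!\,c_\gamma\neq0$, a contradiction.
\end{proof}

\subsubsection{Generic initial densities}
\label{s:generic}

\begin{lemma}[Algebraic independence]
\label{l:generic}
For almost every initial density~\eqref{e:random}, Assumption~\ref{a:free} holds, simultaneously for all finite sets $A$.
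\end{lemma}

\begin{proof}
We may omit the normalization in Eq.~\eqref{e:random}. Restoring it adjoins one real number to $K_A$, which costs finitely many more deletions, as in Lemma~\ref{l:derivation}.

Write $p_1=Pp_0$, where $P$ is the evolution from $t_0$ to $t_1$. It is a linear contraction of $L^1(\R^d)$. It takes values in $C^\infty(\R^d)$, because distributional solutions of a parabolic equation with smooth coefficients are smooth~\cite{Hormander1967}. By the closed graph theorem, $P:L^1\to C^\infty$ is continuous.

Fix $n$ and put $m=nd+1$. Suppose Assumption~\ref{a:free} fails for a set $A$ of $n$ points. Choose a maximal subfamily $F$ of $(\partial^\gamma p_0(a))$ that is algebraically independent over $K_A$, and choose $m$ members $u_1,\dots,u_m$ outside it. Each $u_l$ is algebraic over $K_A(F)$. Clearing denominators in its minimal polynomial gives a polynomial $\Psi_l$ with integer coefficients such that
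\begin{equation}
\Psi_l=0,\qquad\partial\Psi_l/\partial u_l\neq0\qquad(l=1,\dots,m).
\label{e:system}
\end{equation}
The variables of $\Psi_l$ are $u_l$, finitely many members of $F$, and finitely many generators of $K_A$. In particular, no other $u_{l'}$ occurs in $\Psi_l$.

Once the points of $A$ are numbered, there are countably many possible systems $\Psi$. Fix one, and regard it as a function of the tuple $A$ of distinct points and of $U=(U_j)$. It suffices to show that almost surely no $A$ satisfies Eq.~\eqref{e:system}.

We claim that at any solution, the vectors $\partial\Psi/\partial U_j$ span $\R^m$. Suppose $c\in\R^m$ is orthogonal to all of them. The drifts do not depend on $U$, so the chain rule gives
\[
\Lambda(\varphi_j)+\Lambda'(P\varphi_j)=0\quad\text{for all }j,
\]
where $\Lambda$ and $\Lambda'$ are finite combinations of derivatives evaluated at points of $A$. By density, $\Lambda=-\Lambda'\circ P$ on the Schwartz space. The right side is bounded in the $L^1$ norm. Hence $\Lambda$ is represented by a bounded function supported on a finite set, so $\Lambda=0$. The derivative corresponding to $u_l$ appears in $\Lambda$ with coefficient $c_l\,\partial\Psi_l/\partial u_l$. Thus $c=0$, which proves the claim.

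Every solution therefore lies in one of the sets
\[
\mathcal Z_J=\big\{(A,U):\Psi=0,\ \ \partial\Psi/\partial(U_1,\dots,U_J)\text{ has rank }m\big\},\qquad J\ge m.
\]
Each $\mathcal Z_J$ is $\sigma$-compact in the product topology, so its projection to $[0,1]^{\mathbb N}$ is measurable. With $U_{J+1},U_{J+2},\dots$ fixed, the implicit function theorem places $\mathcal Z_J$ in a smooth manifold of dimension $nd+J-m=J-1$. The projection of this manifold to $(U_1,\dots,U_J)$ is Lebesgue null. Fubini's theorem and a countable union over $J$, $\Psi$ and $n$ finish the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{p:atom}}

Equation~\eqref{e:cross} holds as before. Let $M$ and $\tilde M$ be the graphs of $v_1$ and $\tilde v_1$. The argument in Section~\ref{s:drifts} shows that no nonzero translation preserves $M$. Two analytic graphs either coincide or meet over a Lebesgue null subset of $\R^d$.

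Let $z$ be an atom of $\mu_0$, and put $G=z+\tilde M$. The left side of Eq.~\eqref{e:cross} gives $G$ positive mass, so $\int\mu_1(G-\tilde z)\,\tilde\mu_0(\mathrm d\tilde z)>0$. Hence $G=\tilde z+M$ for some $\tilde z$, and this $\tilde z$ is unique. In particular $\tilde M$ is a translate of $M$, so no nonzero translation preserves it either. Restricting both sides of Eq.~\eqref{e:cross} to $G$ gives
\[
\mu_0(\{z\})\;\delta_z*\tilde\mu_1=\tilde\mu_0(\{\tilde z\})\;\delta_{\tilde z}*\mu_1 .
\]
Comparing total masses shows that $\tilde\mu_1=\mu_1*\delta_\tau$ with $\tau=\tilde z-z$. Cancelling analytic characteristic functions gives the other two identities. \qed

\subsection{Proof of Theorem~\ref{t:estimator}}

Let $\phi_i=\Phi_{\mu_i}\Phi_\nu$, and define $R$ like $R_n$ with $\phi_i$ in place of $\hat\phi_i$. Both contrasts are weakly continuous. Characteristic functions are bounded by one, so
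\[
\sup_\rho\big|R_n(\rho)^{1/2}-R(\rho)^{1/2}\big|\le\sum_{i=0}^1\|\hat\phi_i-\phi_i\|_{L^2(|\zeta|\le1)}=O_p(n^{-1/2}).
\]
Choose $j$ with $\mu=(\mu_0,\mu_1)\in\K_j$. Since $R(\mu)=0$, we have $R_n(\mu)<n^{-1/2}$ with probability tending to one. On that event, continuity gives a member of the dense sequence in $\K_j$ with the same property. Then $\hat\rho\in\K_j$ and $R_n(\hat\rho)<n^{-1/2}$. It follows that $R(\hat\rho)\to0$ in probability.

If $\rho\in\K_j$ has $R(\rho)=0$, analytic continuation from the origin gives Eq.~\eqref{e:cross} with $\tilde\mu=\rho$. By Theorem~\ref{t:static}, $\rho$ is a translate of $\mu$, so $c(\rho_0)=c(\mu_0)$. The bound on fourth moments makes $\rho\mapsto c(\rho_0)$ continuous on the compact set $\K_j$. Therefore $c(\hat\rho_0)\to c(\mu_0)$ in probability. Since $\cov(Y(t_0),V(t_0))=c(\mu_0)+C$, the law of large numbers gives $\widehat C\to C$.

By Chebyshev's inequality, the sample covariances in $\widehat\D$ have errors $O_p(n^{-1/2})$. The covariance of $\epsilon$ cancels in the difference between the two times. Hence
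\[
\widehat\D=\frac{\cov X(t+\delta t)-\cov X(t)}{2\,\delta t}-\sym\cov\big(X(t),v(X(t),t)\big)+\sym(\widehat C-C)+O_p\Big(\frac1{\delta t\sqrt n}\Big).
\]
By Eq.~\eqref{e:covariance}, the first two terms together tend to $\E\,\D(X(t),t)$. The last two tend to zero in probability. \qed

\end{document}
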